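# A STRATIFIED PARTICLE SCHEME WITH THE OPTIMAL MEAN SQUARE ERROR $N^{-1-r/d}$ FOR COALESCENCE WITH BOUNDED HÖLDER RATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how accurately Smoluchowski's coagulation equation can be solved with $N$ evaluations of its kernel. Clusters have $d$ components and mass at least one, the initial distribution has bounded support, and both the kernel and the observable have Hölder smoothness $r>0$. We construct a particle scheme that has positive weights, conserves total mass and stratifies the pairs of particles. Suppose that the rate in the mass flow form of the equation is bounded, together with its Hölder norms. Then the mean square error with respect to the exact solution at a fixed time is $O(N^{-1-r/d})$, and $O(N\log N)$ operations are needed after the initial sampling. We prove that no randomized algorithm has a better worst-case order. For deterministic algorithms, quasi-Monte Carlo included, the best order of the squared error is $N^{-r/d}$. With one component and Lipschitz data, the scheme thus reaches $N^{-2}$, against $N^{-1}$ for plain Monte Carlo. Up to logarithmic factors, the results extend to kernels dominated by the product of the masses, with polynomially growing Hölder norms, as long as the second moment of the solution stays bounded.

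## 1 INTRODUCTION

Drops in a spray and particles in an aerosol grow by merging. The rate of merging depends on their sizes and often on their compositions. It may come from a fitted collision efficiency or from a separate computation, and then it has limited smoothness and no algebraic structure to exploit. Particle simulation is the usual tool in this situation, and one would like to know how much accuracy it can deliver for a given amount of work.

We describe a cluster by the masses $x=(x_1,\dots,x_d)$ of its components. We write $|x|:=\sum_i|x_i|$ and take the state space $E:=\{x\in[0,\infty)^d:|x|\ge1\}$. Let $K\ge0$ be a symmetric kernel on $E^2$, and let $c_t$ be the concentration of clusters, normalized to have total mass one. In terms of the mass distribution $f_t(dx):=|x|c_t(dx)$, Smoluchowski's equation takes the mass flow form

$$\frac{d}{dt}\langle\psi,f_t\rangle=\iint\tilde K(x,y)\big(\psi(x+y)-\psi(x)\big)f_t(dx)f_t(dy),\qquad \tilde K(x,y):=\frac{K(x,y)}{|y|}.\tag{1}$$

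We put $M_j(\mu):=\int|x|^j\mu(dx)$. By a solution we mean a family of probability measures, with $M_1(f_t)$ bounded, that satisfies the time-integrated form of (1) for all bounded measurable $\psi$. The task is to compute $\langle\psi,f_T\rangle$. The observables $\psi(x)=1/|x|$ and $\psi(x)=|x|$ give the number of clusters and the second moment of $c_T$.

Monte Carlo (MC) schemes for (1) are due to Babovsky (1999) and Eibeck and Wagner (2001). The usual particle systems fluctuate on the scale $N^{-1/2}$, so their mean square error has order $N^{-1}$: see Deaconu, Fournier, and Tanré (2003) and Kolokoltsov (2010). Their bias is smaller, as Baudelet and Catellier (2026) show even for some singular kernels. Lécot and Wagner (2004) proved the convergence of a quasi-Monte Carlo (QMC) scheme with sorted particles. El Haddad et al. (2012) proposed to drive the simulation with stratified points of the three-dimensional cube. They proved a variance bound $O(N^{-4/3})$ for certain volume computations. For coalescence they measured variance orders between 1.14 and 1.28, and left the analysis open.

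Variance bounds are known in related settings. L'Ecuyer, Lécot, and Tuffin (2008) obtain $O(N^{-3/2})$ for some scalar Markov chains. El Haddad, Lécot, and L'Ecuyer (2023) obtain $O(N^{-1-1/(2d)})$ for a class of $d$-dimensional chains. Ben Rached et al. (2024) treat McKean–Vlasov diffusions by QMC. These bounds concern a fixed time grid. For a differential equation, a smaller variance is useful only if the time discretization error can be made equally small at no greater cost.

We ask for the best total error that any method can reach for (1), and we show that a stratified particle scheme reaches it. For bounded rates and observables of Hölder smoothness $r$, and initial data of bounded support, the optimal mean square error has order $N^{-1-r/d}$. For unbounded kernels $K\le\kappa|x||y|$ with polynomially growing Hölder norms, we lose only logarithms, provided that the second moment is bounded on $[0,T]$. We know of no earlier determination of this order for the coagulation equation.

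The scheme differs from that of El Haddad et al. (2012) in three respects. It stratifies the pairs of particles, with fresh samples for each pair of strata. It replaces the discontinuous acceptance test by a splitting of weights. It also replaces the Euler step by a Wild sum, so that for bounded rates the number of time steps does not grow with $N$.

Several ingredients are known. The series is due to Wild (1951), and it was turned into MC methods by Pareschi and Russo (2001) and Pareschi and Wennberg (2001). Stratified random rules that are exact on polynomials go back to Haber (1969). They are related to balanced sampling (Deville and Tillé 2004) and to recombination (Litterer and Lyons 2012). We transport local errors by differentiating the nonlinear flow, as Kolokoltsov (2010) and Mischler and Mouhot (2013) do. The lower bound adapts Bakhvalov's method (see Novak 1988). The closest complexity result is that of Heinrich and Mathé (1993), who found the same exponent for linear Fredholm equations. Here the equation is nonlinear, its rates may be unbounded, and its solution need not have a density.

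Section 2 describes the stratified samples. Section 3 defines the scheme and states the error bound, which is proved in Section 4. Section 5 gives the matching lower bounds.

## 2 STRATIFIED INTEGRATION OVER PAIRS OF PARTICLES

Write $r=r_0+\lambda$, with an integer $r_0\ge0$ and $0<\lambda\le1$. If $\varphi$ has continuous derivatives on $E$ up to order $r_0$, its local Hölder norm at $x$ is

$$[\varphi](x):=\max_{|\alpha|\le r_0}\Big(|\partial^\alpha\varphi(x)|+\sup_{x'\in E,\ 0<|x'-x|\le1}\frac{|\partial^\alpha\varphi(x')-\partial^\alpha\varphi(x)|}{|x'-x|^\lambda}\Big).$$

The case $r=1$ is that of Lipschitz functions. For $x,y\in E$ we have

$$[\varphi_1\varphi_2](x)\le C[\varphi_1](x)\,[\varphi_2](x),\qquad[\varphi(\cdot+y)](x)\le[\varphi](x+y).\tag{2}$$

Fix an integer $q\ge1$ and put $p:=q+\lceil2r\rceil$. For functions $\varphi$ and signed measures $\xi$, define

$$\|\varphi\|_{r,q}:=\sup_{x\in E}\frac{[\varphi](x)}{|x|^q},\qquad\|\xi\|_*:=\sup_{\|\varphi\|_{r,q}\le1}\langle\varphi,\xi\rangle,\qquad\|\xi\|_q:=\int|x|^q|\xi|(dx).$$

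Note that $\|\xi\|_*\le\|\xi\|_q$. The letters $C,c$ denote positive constants that depend only on $d,r,q$ and on the parameters $\kappa,\ell,L,M,T$ of Section 3. In operation counts, real arithmetic, elementary functions, integer parts and uniform random numbers have unit cost.

Let $I$ be the number of nonconstant monomials of degree at most $r_0$ in $d$ variables. Let $\mu$ be a finite positive measure with bounded support. A *balanced sample* of $\mu$ is a random nonnegative measure $Z$ with at most $2^I$ atoms such that

(S1) $\mathbb E Z=\mu$,

(S2) $\langle\pi,Z\rangle=\langle\pi,\mu\rangle$ for every polynomial $\pi$ of degree at most $r_0$.

By (S1), a set that carries $\mu$ almost surely carries $Z$. For $r\le1$, a balanced sample is one point drawn from $\mu/\mu(E)$ and given the weight $\mu(E)$.

**Lemma 1** *Every such $\mu$ has a balanced sample. If $\mu$ has $J$ atoms, then after $O(J)$ preliminary operations, independent balanced samples can be drawn in $O(1+\log J)$ operations each.*

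*Proof.* We may assume $\mu(E)=1$. Suppose first that $\mu$ has $J$ atoms. We iterate the classical decomposition of a centered law into centered two-point laws.

Let $\pi_1,\dots,\pi_I$ be the monomials. We claim that, for $0\le h\le I$, we can write $\mu=\sum_iw_i\zeta_i$ with at most $J$ terms and $w_i>0$. Here each $\zeta_i$ is a probability measure with at most $2^h$ atoms, which integrates $\pi_1,\dots,\pi_h$ as $\mu$ does. For $h=0$ we take Dirac masses.

Given the decomposition for $h-1$, put $e_i:=\langle\pi_h,\zeta_i-\mu\rangle$, so that $\sum_iw_ie_i=0$. Set aside the terms with $e_i=0$. While terms remain, there are two with $e_i>0>e_{i'}$. Put $v:=\min(w_ie_i,w_{i'}|e_{i'}|)$, subtract

$$\frac v{e_i}\zeta_i+\frac v{|e_{i'}|}\zeta_{i'}$$

from the remaining sum, and set it aside as a new term. After normalization, this term has the required properties. The operation preserves $\sum w_ie_i=0$ and exhausts at least one old term. This proves the claim, at cost $O(J)$. For $h=I$, we take $Z=\zeta_i$ with probability $w_i$, the index being found by bisection.

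A general $\mu$ is a weak limit of finitely supported probability measures on its support. The laws of their balanced samples live on the compact set of probability measures with at most $2^I$ atoms in that support. Any limit point of these laws satisfies (S1) and (S2). ∎

We now define the strata. Let $R\ge1$, put $E_R:=\{x\in E:|x|\le R\}$, and choose an integer *resolution* $m$ with

$$m^{1/d}\ge4dR^2.\tag{3}$$

For each $j\ge0$ with $2^j\le R$, divide $[0,2^{j+1})^d$ into $\lceil m^{1/d}2^{-j}\rceil^d$ equal half-open cubes. Their intersections with the shell $\{x\in E:2^j\le|x|<2^{j+1}\}$ are the *cells*. They are convex, and by (3) there are at most $2^{d+1}m$ of them. A cell of shell $j$ has diameter at most $2d\,4^jm^{-1/d}\le1/2$.

Let $\mu$ be a probability measure on $E_R$. For each cell $D$ of shell $j$ with $\mu(D)>0$, write the restriction of $\mu$ to $D$ as a sum of $\lceil m2^{jp}\mu(D)/M_p(\mu)\rceil$ equal measures. This gives a decomposition $\mu=\sum_a\mu_a$. We call the $\mu_a$ the *strata* of $\mu$ at resolution $m$.

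**Proposition 1** *There are at most $Cm$ strata. If $Z$ is a balanced sample of $\mu_a$, then almost surely*

$$\|Z\|_q+\|\mu_a\|_q\le CM_p(\mu)\,m^{-1},\qquad\|Z-\mu_a\|_*\le CM_p(\mu)\,m^{-1-r/d}.$$

*Proof.* We have $\sum_D2^{jp}\mu(D)\le M_p(\mu)$, so the number of strata exceeds the number of cells by at most $m$. A stratum in shell $j$ has total weight $w\le2^{-jp}M_p(\mu)/m$, and $Z$ has the same weight. This gives the first inequality.

Let $\|\varphi\|_{r,q}\le1$. On the cell, $\varphi$ differs from its Taylor polynomial of degree $r_0$ at a point of the cell by at most $C2^{jq}(4^jm^{-1/d})^r$. By (S2),

$$|\langle\varphi,Z-\mu_a\rangle|\le Cw\,2^{j(q+2r)}m^{-r/d}.$$

The second inequality follows because $p\ge q+2r$. ∎

To integrate against a product $\mu\otimes\nu$, we draw balanced samples $Z_{ab}$ of $\mu_a$ and $Z'_{ab}$ of $\nu_b$ for every pair $(a,b)$, all independently. We then use $\sum_{a,b}Z_{ab}\otimes Z'_{ab}$. If the integrand has smoothness $r$ in each variable separately, the error is a sum of $O(m^2)$ independent centered terms of size $O(m^{-2-r/d})$. With $N\asymp m^2$ evaluations, the variance is $O(N^{-1-r/d})$. The next two sections carry this order through the nonlinear evolution.

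## 3 SIMULATION OF COAGULATION

Fix $\kappa,\ell,L\ge1$ and $T>0$. We consider two classes of symmetric nonnegative kernels, defined by conditions that hold for all $x,y\in E$:

(K1) $[K(\cdot,y)](x)\le\kappa\min(|x|,|y|)$;

(K2) $K(x,y)\le\kappa|x||y|$ and $[K(\cdot,y)](x)\le\kappa(|x|+|y|)^\ell$.

Under (K1), the rate $\tilde K$ is bounded, as in El Haddad et al. (2012), and so are its Hölder norms in each variable. The larger class (K2) contains the additive, multiplicative, Brownian, free-molecular and shear kernels, for every $r$. For $r=1$ it also contains $(|x|^{1/3}+|y|^{1/3})^2|v(x)-v(y)|$, where $v$ is a Lipschitz settling velocity with $v(x)=O(|x|^{1/3})$. We assume throughout:

(A) $f_0$ is carried by $E_L$, and (1) has a solution on $[0,T]$ with $M_1(f_t)\le M$.

If $K(x,y)\le\kappa(|x|+|y|)$, in particular under (K1), such a solution exists for every $T$, with $M=Le^{2\kappa T}$ (Norris 2000). For gelling kernels, (A) means that $T$ precedes the blow-up of the second moment.

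Let $n$ be a large integer. Put $R:=(\log n)^2$, and set $\Lambda:=\kappa$ under (K1) and $\Lambda:=\kappa R^\ell$ under (K2). Fix a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. The truncated rate is

$$H(x,y):=\tilde K(x,y)\,\chi\big((|x|+|y|)/R\big).$$

By (2) and the symmetry of $K$,

$$0\le H(x,y)\le\min(\Lambda,\kappa|x|),\qquad[H(\cdot,y)](x)+[H(x,\cdot)](y)\le C\Lambda.\tag{4}$$

Define bilinear maps on signed measures by

$$\langle\varphi,Q(\xi,\eta)\rangle:=\iint H(x,y)\big(\varphi(x+y)-\varphi(x)\big)\xi(dx)\eta(dy),\qquad B(\xi,\eta):=\eta(E)\,\xi+\Lambda^{-1}Q(\xi,\eta).$$

Thus $B(\delta_x,\delta_y)$ puts weight $H(x,y)/\Lambda$ at $x+y$ and the remaining weight at $x$. It maps pairs of probability measures on $E_R$ to probability measures on $E_R$. From (2), (4) and $|x|+|y|\le2|x||y|$ we get

$$\|B(\xi,\eta)\|_*+\|B(\eta,\xi)\|_*\le C\|\xi\|_*\|\eta\|_q,\qquad\|B(\xi,\eta)\|_q\le C\|\xi\|_q\|\eta\|_q.\tag{5}$$

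The same inequalities hold for $\Lambda^{-1}Q$.

Let $S_t$ be the flow of the truncated equation $\partial_tu=Q(u,u)$. For probability measures, this equation reads $\partial_tu=\Lambda(B(u,u)-u)$. With $\tau=1-e^{-\Lambda t}$ and $u=(1-\tau)g$, it becomes $\partial_\tau g=B(g,g)$. Expanding in powers of $\tau$ gives Wild's formula

$$S_tu=(1-\tau)\sum_{k\ge1}\tau^{k-1}g_k,\qquad g_1=u,\qquad g_k=\frac1{k-1}\sum_{j=1}^{k-1}B(g_j,g_{k-j}).\tag{6}$$

For probability measures $\mu,\nu$ on $E_R$, take the strata at resolution $m$ and the samples of Section 2. Define

$$\hat B_m(\mu,\nu):=\sum_{a,b}B(Z_{ab},Z'_{ab})=B(\mu,\nu)+\sum_{a,b}\xi_{ab},\qquad\xi_{ab}:=B(Z_{ab},Z'_{ab})-B(\mu_a,\nu_b).$$

We call the $\xi_{ab}$ *block errors*.

**Proposition 2** *The block errors are independent and centered, and*

$$\|\xi_{ab}\|_*\le CM_p(\mu)M_p(\nu)\,m^{-2-r/d},\qquad\|\xi_{ab}\|_q\le CM_p(\mu)M_p(\nu)\,m^{-2}.\tag{7}$$

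*For any numbers $s_{ab}\in[0,1]$, the measure $\omega:=B(\mu,\nu)+\sum s_{ab}\xi_{ab}$ is a probability measure on $E_R$, and*

$$M_p(\omega)^{1/p}\le M_p(\mu)^{1/p}+M_p(\nu)^{1/p}+1.\tag{8}$$

*Proof.* The first statement follows from (S1) and independence. For (7), write

$$\xi_{ab}=B(Z_{ab}-\mu_a,Z'_{ab})+B(\mu_a,Z'_{ab}-\nu_b)$$

and apply (5) and Proposition 1.

The measures $B(Z_{ab},Z'_{ab})$ and $B(\mu_a,\nu_b)$ are nonnegative, are carried by $E_R$, and have the same total weight. Since cells have diameter at most $1/2$, both have $p$-th moment at most $\iint(|x|+|y|+1)^p\mu_a(dx)\nu_b(dy)$. We take convex combinations, sum over $(a,b)$ and use Minkowski's inequality. ∎

The parameters of the scheme are

$$P:=\lceil\Lambda T\rceil,\quad\Delta t:=\frac TP,\quad t_i:=i\Delta t,\quad\tau:=1-e^{-\Lambda\Delta t},\quad k_*:=\Big\lceil\frac{(3+r/d)\log n}{\log(3/2)}\Big\rceil,\quad n_k:=\Big\lceil\frac n{k^2}\Big\rceil.$$

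Note that $\tau<2/3$. For large $n$ we have $R\ge L$, and all the resolutions used below satisfy (3). The approximations $f^i$ of $f_{t_i}$ are computed as follows.

*Initialization:* Stratify $f_0$ at resolution $n^2$. Let $f^0$ be the sum of independent balanced samples, one for each stratum.

*Coagulation:* Given $f^i$, put $g_1:=f^i$. For $k=2,\dots,k_*$, compute with fresh samples

$$g_k:=\frac1{k-1}\sum_{j=1}^{k-1}\hat B_{n_k}(g_j,g_{k-j}).\tag{9}$$

*Summation:* Put

$$f^{i+1}:=\tau^{k_*}g_1+(1-\tau)\sum_{k=1}^{k_*}\tau^{k-1}g_k.\tag{10}$$

Every $f^i$ is a probability measure with finitely many atoms. The initialization does not involve $K$, and we leave it out of the operation count. For $r\le1$, it consists of $O(n^2)$ draws from $f_0$ conditioned on cells. If $f_0$ is given as a list of particles, it is carried out by Lemma 1.

**Theorem 1** *Assume (A). For every sufficiently large $N$, one can choose $n$, depending only on $N$ and the fixed parameters, so that the scheme evaluates $K$ at most $N$ times and has the following properties. Let $\|\psi\|_{r,q}\le1$ and $e:=\langle\psi,f^P-f_T\rangle$.*

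*Under (K1),*

$$\mathbb E e^2\le CN^{-1-r/d},\qquad|\mathbb Ee|\le CN^{-1-r/(2d)},\qquad|e|\le CN^{-r/(2d)}\ \text{ almost surely},$$

*and at most $CN\log N$ operations are needed after the initialization.*

*Under (K2), these four bounds hold after multiplication by $(\log N)^C$.*

The error is measured against the exact solution of (1), and $f_0$ need not be regular. The scheme does not depend on $\psi$, so one run serves for all observables with $\|\psi\|_{r,q}<\infty$.

## 4 ERROR OF THE SIMULATION

A direct use of (5) would give a stability constant $e^{C\Lambda T}$, which is too large under (K2). The first lemma replaces it by a power of $\Lambda$.

**Lemma 2** *Let $(v_t)$ be a $\|\cdot\|_q$-continuous family of probability measures on $E$, indexed by a subinterval of $[0,T]$, with $M_p(v_t)\le M'$. Let $U(t,s)$, $s\le t$, be the propagator of $\partial_t\eta=Q(\eta,v_t)+Q(v_t,\eta)$. Then*

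$$\|U(t,s)\eta\|_q\le C'\|\eta\|_q,\qquad\|U(t,s)\eta\|_*\le C'\Lambda^{r_0+1}\|\eta\|_*,$$

*where $C'$ depends on $M'$ and on the fixed parameters, but not on $n$.*

*Proof.* We have $\langle\varphi_t,U(t,s)\eta\rangle=\langle\varphi_s,\eta\rangle$, where $-\partial_s\varphi_s=(\mathcal A_s-\mathcal G_s)\varphi_s$ and

$$\mathcal A_s\varphi(x):=\int\big(H(x,y)+H(y,x)\big)\varphi(x+y)\,v_s(dy)-\varphi(x)\int H(x,y)\,v_s(dy),$$

$$\mathcal G_s\varphi(x):=\int H(y,x)\varphi(y)\,v_s(dy).$$

Put $w(x):=|x|^q$. Since $H(x,y)\le\kappa|x|$ and $p\ge q+1$,

$$(\mathcal A_s+\mathcal G_s)w(x)\le\kappa\int\Big(|x|\big(|x+y|^q-|x|^q\big)+|y|\big(|x+y|^q+|y|^q\big)\Big)v_s(dy)\le C'w(x).$$

Let $0<h\le1/\Lambda$. In $\varphi(x)+h\mathcal A_s\varphi(x)$, the coefficient of $\varphi(x)$ is then nonnegative. Hence both $\mathrm{Id}+h\mathcal A_s$ and $\mathrm{Id}+h(\mathcal A_s-\mathcal G_s)$ have norm at most $1+C'h$ for the norm $\sup|\varphi|/w$. Gronwall's inequality gives the following principle.

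(∗) Suppose $-\partial_s\phi_s=\mathcal A_s\phi_s+\rho_s$ or $-\partial_s\phi_s=(\mathcal A_s-\mathcal G_s)\phi_s+\rho_s$ in this weighted space. If $|\phi_t|\le\gamma w$ and $|\rho_s|\le\gamma w$ for all $s$, then $|\phi_s|\le C'\gamma w$.

Applied to measurable $\varphi_t$ with $|\varphi_t|\le w$, this proves the first inequality.

Now let $\|\varphi_t\|_{r,q}\le1$. By (2) and (4), the operators are bounded for $\|\cdot\|_{r,q}$ and depend continuously on $s$. So $\varphi_s$ stays in that space, and we may differentiate its equation in $x$. For $1\le|\alpha|\le r_0$,

$$-\partial_s\partial^\alpha\varphi_s=\mathcal A_s\partial^\alpha\varphi_s+\rho_s.$$

In each term of $\rho_s$, at least one derivative falls on $H$, so only derivatives of $\varphi_s$ of order less than $|\alpha|$ occur. By (4), (∗) and induction, $|\partial^\alpha\varphi_s|\le C'\Lambda^{|\alpha|}w$.

Finally, fix $z$ with $0<|z|\le1$ and put $D_z\varphi(x):=(\varphi(x+z)-\varphi(x))/|z|^\lambda$. This function is defined on $\{x\in E:x+z\in E\}$. That set is stable under addition of elements of $E$, so (∗) for $\mathcal A_s$ applies on it. For $|\alpha|\le r_0$,

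$$-\partial_sD_z\partial^\alpha\varphi_s=\mathcal A_sD_z\partial^\alpha\varphi_s+\rho_s.$$

Each term of this $\rho_s$ is the integral of a product of two factors. The first comes from $H$ and is at most $C\Lambda$, by (4). The second is a value of $\partial^\beta\varphi_s$ with $|\beta|\le|\alpha|$, or of $D_z\partial^\beta\varphi_s$ with $|\beta|<|\alpha|$. A second induction gives $|D_z\partial^\alpha\varphi_s|\le C'\Lambda^{|\alpha|+1}w$. Thus $\|\varphi_s\|_{r,q}\le C'\Lambda^{r_0+1}$. ∎

**Lemma 3** *There is a constant $M_*$ such that, for all large $n$ and all $t\le T$,*

$$M_p(S_tf_0)\le M_*,\qquad\|f_t-S_tf_0\|_q\le Ce^{-cR}.$$

*Proof.* Let $v_t$ be either $f_t$ or $S_tf_0$. Both solve an equation of the form (1) with a rate at most $\kappa|x|$. Take $\varphi(x)=\min(|x|,A)^j$, and write $a=\min(|x|,A)$ and $b=\min(|y|,A)$. Then

$$|x|\big(\varphi(x+y)-\varphi(x)\big)\le a\big((a+b)^j-a^j\big)\le C_j(a^jb+ab^j).$$

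Hence $\frac d{dt}\langle\varphi,v_t\rangle\le2\kappa C_jM_1(v_t)\langle\varphi,v_t\rangle$. We apply Gronwall's inequality and let $A\to\infty$. As long as $M_1(v_t)\le M+1$, each moment $M_j(v_t)$ is therefore bounded independently of $n$.

Next we bound an exponential moment of $f_t$. Write $M_j=M_j(f_t)$. By (1),

$$\frac{dM_j}{dt}\le\kappa\sum_{i=1}^j\binom jiM_iM_{j-i+1}.$$

Put $\theta(t):=e^{-9\kappa Mt}/L$ and, for a fixed integer $J$,

$$X:=\sum_{j=1}^J\frac{\theta^{j-1}M_j}{(j-1)!},\qquad Y:=\sum_{j=1}^J\frac{\theta^{j-1}M_j}{j!}.$$

Then

$$Y'\le\kappa XY-9\kappa M(X-Y),\qquad X\ge2Y-M.$$

When $2M\le Y\le3M$, we have $X-Y\ge X/3$, and so $Y'\le0$. Since $Y(0)\le M\sum_{j\ge1}1/j!<2M$, it follows that $Y\le2M$ on $[0,T]$. Letting $J\to\infty$, we obtain $\int e^{\theta(T)|x|}f_t(dx)\le1+2M$.

The difference $\eta_t:=f_t-S_tf_0$ satisfies

$$\partial_t\eta_t=Q(\eta_t,\bar v_t)+Q(\bar v_t,\eta_t)+\rho_t,\qquad\bar v_t:=\tfrac12(f_t+S_tf_0).$$

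Here $\rho_t$ accounts for the rate $\tilde K-H$, so that

$$\|\rho_t\|_q\le2\kappa\iint_{|x+y|>R/2}|x+y|^{q+1}f_t(dx)f_t(dy)\le Ce^{-cR}.$$

As long as $M_1(S_tf_0)\le M+1$, Lemma 2 and Duhamel's formula give $\|\eta_t\|_q\le Ce^{-cR}$. For large $n$ this is less than $1$, and then $M_1(S_tf_0)<M+1$. By continuity, the bounds hold on all of $[0,T]$. ∎

We now pass from $S_Tf_0$ to $f^P$ by introducing the errors one at a time. A *move* is a polynomial curve $(u_s)_{0\le s\le1}$ of probability measures on $E_R$, together with a date $t_i$. Its *forecast* at time $t\ge t_i$ is $S_{t-t_i}u_s$. A run of the scheme determines a sequence of moves of three kinds.

- *Initial moves* have date $0$. Starting from $f_0$, we replace the strata by their samples one after another, each along a line segment.
- The *truncation move* of step $i$ has date $t_{i+1}$. It is the segment from $S_{\Delta t}f^i$ to the right-hand side of (10), evaluated with $g_1=f^i$ and the exact recursion in (6).
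- The *block moves* of step $i$ follow it and also have date $t_{i+1}$. There is one for each block error $\xi$ in (9), taken in order of increasing $k$. During the move, $g_1,\dots,g_{k-1}$ have their final values. The measure $g_k(s)=g_k(0)+s\xi/(k-1)$ includes the earlier block errors of level $k$ and excludes the later ones. For $l>k$, $g_l(s)$ is given by the exact recursion. The curve $u_s$ is the right-hand side of (10).

By Proposition 2, all these are probability measures on $E_R$. Each move starts with the forecasts with which the previous one ended. The first move starts at $f_0$, and the last move of step $i$ ends at $f^{i+1}$. Since $\sum_{k\le k_*}kn_k^2\le Cn^2$, there are at most $CPn^2$ moves.

**Lemma 4** *Let $n$ be large. The initial moves, and all moves of a step with $M_p(f^i)\le M_*+1$, satisfy*

$$\|u_s'\|_*\le Cn^{-2-r/d},\qquad\|u_s'\|_q\le Cn^{-2},\qquad\|u_s''\|_*\le Cn^{-4-r/d},\tag{11}$$

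*where primes denote derivatives in $s$.*

*Proof.* For initial moves this follows from Proposition 1, since $u_s''=0$. For a truncation move, $u_s''=0$ and

$$\|u_s'\|_q\le2R^q\tau^{k_*}\le2R^qn^{-3-r/d}.$$

Consider a block move of level $k$. Induction on $l$, using (8), gives

$$M_p(g_l(s))^{1/p}+1\le l\big(M_p(f^i)^{1/p}+1\big).$$

So $\|g_l(s)\|_q\le M_p(g_l(s))\le Cl^p$. By (7),

$$\|\xi\|_*\le Ck^Cn^{-2-r/d},\qquad\|\xi\|_q\le Ck^Cn^{-2}.$$

For $0\le z\le\tau$, define the following sums over $1\le l\le k_*$:

$$G_0(z):=\sum\|g_l\|_qz^{l-1},\quad G_1(z):=\sum\|g_l'\|_*z^{l-1},\quad G_2(z):=\sum\|g_l'\|_qz^{l-1},\quad G_3(z):=\sum\|g_l''\|_*z^{l-1}.$$

Since $\tau<2/3$, we have $G_0\le C$. For $l>k$, we differentiate the recursion once or twice in $s$, apply (5), and use $z^{l-1}/(l-1)=\int_0^z\zeta^{j-1}\zeta^{l-j-1}d\zeta$. This yields

$$G_1(z)\le\tau^{k-1}\|\xi\|_*+C\int_0^zG_0G_1,\qquad G_2(z)\le\tau^{k-1}\|\xi\|_q+C\int_0^zG_0G_2,$$

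$$G_3(z)\le C\int_0^z(G_0G_3+G_1G_2).$$

By Gronwall's inequality,

$$G_1\le C\tau^{k-1}\|\xi\|_*,\qquad G_2\le C\tau^{k-1}\|\xi\|_q,\qquad G_3\le C\tau^{2k-2}\|\xi\|_*\|\xi\|_q.$$

The three norms in (11) are at most $G_1(\tau)$, $G_2(\tau)$ and $G_3(\tau)$, respectively. The result follows because $k^C\tau^{k-1}$ is bounded uniformly in $k$. ∎

*Proof of Theorem 1.* We proceed in four steps.

*Effect of one move.* Consider a move of date $t_i$ that satisfies (11), and a value of $s$ such that

$$\max_{t_i\le t\le T}M_p(S_{t-t_i}u_s)\le M_*+1.\tag{12}$$

Fix $t\in[t_i,T]$ and put $F(s):=\langle\varphi,S_{t-t_i}u_s\rangle$. The truncated equation is a quadratic differential equation in the Banach space with norm $\|\cdot\|_q$, so its solution depends smoothly on the initial value. Let $U$ be the propagator of Lemma 2 along the forecast, and put $\eta_{t'}:=U(t',t_i)u_s'$. Then

$$F'(s)=\langle\varphi,\eta_t\rangle,\qquad F''(s)=\langle\varphi,U(t,t_i)u_s''\rangle+2\int_{t_i}^t\langle\varphi,U(t,t')Q(\eta_{t'},\eta_{t'})\rangle\,dt'.$$

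By (5), $\|Q(\eta,\eta)\|_*\le C\Lambda\|\eta\|_*\|\eta\|_q$. Lemma 2 and (11) therefore give

$$|F'(s)|\le C\Lambda^Cn^{-2-r/d}\|\varphi\|_{r,q},\qquad|F''(s)|\le C\Lambda^Cn^{-4-r/d}\|\varphi\|_{r,q}.\tag{13}$$

*Control of the moments.* We claim that, for large $n$, (12) holds throughout all moves. By Lemma 3, its left-hand side starts at a value at most $M_*$. It is continuous along each move, and it does not increase when we pass to the next move.

Suppose that it reaches $M_*+1$. Consider the first move and the first $s$ at which this happens, and let $t$ be a time at which the maximum is attained. Up to that point, (12) holds. Every $f^i$ used so far is the endpoint of an earlier move, so Lemma 4 gives (11) as well.

We may thus apply (13) up to that point with $\varphi(x)=|x|^p\chi(|x|/(2R))$. This function equals $|x|^p$ on $E_R$, and $\|\varphi\|_{r,q}\le CR^p$. Summing over the moves, we get

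$$M_*+1\le M_p(S_tf_0)+CP\Lambda^CR^pn^{-r/d}.$$

Since $P$, $\Lambda$ and $R$ are bounded by powers of $\log n$, this contradicts Lemma 3 for large $n$. Hence (11), (12) and (13) hold for all moves, and the threshold on $n$ is not random.

*Summation of the errors.* Take $\varphi=\psi$ and $t=T$. Then

$$\langle\psi,f^P-S_Tf_0\rangle=\sum_{\text{moves}}\big(F(1)-F(0)\big)=\mathcal M+\mathcal R,$$

where $\mathcal M$ is the sum of $F'(0)$ over the initial moves and the block moves, and $\mathcal R$ is the rest.

For an initial move or a block move, $F'(0)$ is the integral of a bounded function on $E_R$ against the error introduced by that move. This function is determined by the earlier samples. Given those samples, the error is centered, by (S1) or Proposition 2. So $\mathcal M$ is a sum of martingale differences. By adding zero terms, we may take their number to be deterministic and at most $CPn^2$. From (13),

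$$\mathbb E\mathcal M=0,\qquad\mathbb E\mathcal M^2\le CP\Lambda^Cn^{-2-2r/d},\qquad|\mathcal M|\le CP\Lambda^Cn^{-r/d}.$$

The term $\mathcal R$ consists of the $P$ truncation moves and of at most $CPn^2$ second-order Taylor remainders. Again by (13),

$$|\mathcal R|\le CP\Lambda^Cn^{-2-r/d}.$$

By Lemma 3, $\langle\psi,S_Tf_0-f_T\rangle$ tends to zero faster than any power of $1/n$. Since $P\le C\Lambda$, we conclude that

$$\mathbb Ee^2\le C\Lambda^Cn^{-2-2r/d},\qquad|\mathbb Ee|\le C\Lambda^Cn^{-2-r/d},\qquad|e|\le C\Lambda^Cn^{-r/d}.\tag{14}$$

*Cost.* Each block needs at most $4^I$ evaluations of $K$ and creates at most $2\cdot4^I$ atoms. The number of evaluations is therefore at most $C_1Pn^2$, for some constant $C_1$. In any step, the measures $g_1,\dots,g_{k_*}$ together have at most $CPn^2$ atoms. For each $k$, we stratify $g_1,\dots,g_{k-1}$ once and apply Lemma 1 to their restrictions to the cells. The total number of operations, including the draws, is at most $CP^2n^2\log n$.

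Choose the largest $n$ with $C_1Pn^2\le N$. Under (K1), $P$ and $\Lambda$ are constants and $n^2\asymp N$. Under (K2), they are $O((\log N)^{2\ell})$ and $n^2\ge cN(\log N)^{-2\ell}$. The theorem now follows from (14). ∎

Suppose that $\psi$ is only measurable, with $|\psi(x)|\le|x|^q$; an indicator function is an example. Lemma 4 and the estimates (13) then hold with $\|\cdot\|_q$ in place of $\|\cdot\|_*$, the weighted supremum norm in place of $\|\cdot\|_{r,q}$, and without the factor $n^{-r/d}$. The mean square error is therefore $O(N^{-1})$, up to logarithms under (K2). So the scheme retains the MC order for rough observables.

Because the mean square error decays faster than the inverse of the cost, the randomization of Rhee and Glynn (2015) removes the bias without any coupling between levels. Independent replications then give asymptotically valid confidence intervals for the exact value.

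**Corollary 1** *Assume (A) and (K1), and let $\|\psi\|_{r,q}\le1$. For large $N$, there is an unbiased estimator of $\langle\psi,f_T\rangle$ with variance at most $CN^{-1-r/d}$ that uses at most $CN$ evaluations of $K$ on average. Under (K2), the variance bound is multiplied by $(\log N)^C$.*

*Proof.* Let $X_l$ be the estimate of Theorem 1 with budget $2^lN$. Let $\Gamma$ be an independent random integer with $\mathbb P(\Gamma\ge l)=p_l:=2^{-(1+r/(2d))l}$ for $l\ge0$. Take

$$X_0+\sum_{l=1}^\Gamma\frac{X_l-X_{l-1}}{p_l}.$$

Under (K1), the $l$-th term, with its indicator $1_{\{\Gamma\ge l\}}$, has $L^2$ norm at most $CN^{-1/2-r/(2d)}2^{-lr/(4d)}$. These norms are summable, which gives the variance bound. The expectation is $\lim_l\mathbb EX_l=\langle\psi,f_T\rangle$. The mean number of evaluations is at most $N\sum_l2^lp_l\le CN$. Under (K2), the norms acquire a factor $(l+\log N)^C$ and remain summable. ∎

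## 5 LOWER BOUNDS

We consider algorithms that know $f_0$, $T$ and the observable, and that learn about $K$ through its values. The evaluation points may be chosen adaptively and at random, and all other computation is free. Let $f_0$ be the uniform distribution on the cube $D_0:=[1/d,3/(2d)]^d$. Let $\Phi(K):=M_1(f_T)$ be the second moment of the concentration at time $T$.

**Theorem 2** *Let $N\ge1$. If a randomized algorithm $\hat\Phi$ uses at most $N$ evaluations on average for each kernel in the class (K1), then*

$$\sup_{K\in(\mathrm{K1})}\mathbb E\big(\hat\Phi-\Phi(K)\big)^2\ge cN^{-1-r/d}.$$

*If the algorithm is deterministic, then $\sup_{K\in(\mathrm{K1})}(\hat\Phi-\Phi(K))^2\ge cN^{-r/d}$.*

*Proof.* Let $m$ be the least positive integer with $m^d(m^d-1)/2\ge2N$, so that $m^{2d}\asymp N$. Divide $D_0$ into $m^d$ equal cubes. In the interior of cube $a$, place a rescaled copy $\beta_a$ of a fixed nonzero smooth bump with values in $[0,1]$. For $a<b$, put

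$$\phi_{ab}(x,y):=\beta_a(x)\beta_b(y)+\beta_b(x)\beta_a(y).$$

These functions have disjoint supports. For a family $\sigma$ of bits $\sigma_{ab}\in\{0,1\}$, define

$$K_\sigma:=\frac12+\varepsilon\sum_{a<b}\sigma_{ab}\phi_{ab},\qquad\varepsilon:=\varepsilon_0m^{-r}.$$

For $j\le r_0+1$, the $x$-derivatives of order $j$ of $K_\sigma-1/2$ are at most $C\varepsilon m^j$. Hence $[K_\sigma(\cdot,y)](x)\le1/2+C\varepsilon_0\le1$ when $\varepsilon_0$ is small. So $K_\sigma$ satisfies (K1), and $\tilde K_\sigma\le1$.

Let $K$ and $K^+=K+\varepsilon\phi_{ab}$ be two of these kernels, with solutions $f$ and $f^+$. Put

$$\delta:=\varepsilon\langle\phi_{ab},f_0\otimes f_0\rangle\asymp\varepsilon_0m^{-r-2d}.$$

Clusters in $D_0$ have mass less than $2$, so coagulation never creates them. Thus $e^{-t}f_0\le f_t^+\le f_0$ on $D_0$. For the total variation norm, (1) gives

$$\|f^+_t-f_t\|\le\int_0^t\big(4\|f_s^+-f_s\|+2\delta\big)ds,$$

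and hence $\|f_t^+-f_t\|\le2\delta Te^{4T}$. Taking $\psi(x)=|x|$ in (1) shows that $\frac d{dt}M_1(f_t)=\langle K,f_t\otimes f_t\rangle$. Therefore

$$\Phi(K^+)-\Phi(K)=\int_0^T\Big(\varepsilon\langle\phi_{ab},f_t^+\otimes f_t^+\rangle+\big\langle K-\tfrac12,\ f_t^+\otimes f_t^+-f_t\otimes f_t\big\rangle\Big)dt.$$

The first term contributes at least $Te^{-2T}\delta$. The second contributes at most $4\varepsilon T^2e^{4T}\delta$ in absolute value. Fixing $\varepsilon_0$ small enough, we obtain

$$\Phi(K^+)-\Phi(K)\ge c_0\delta,\qquad c_0:=Te^{-2T}/2,\tag{15}$$

whatever the values of the other bits.

Now let the bits be independent and fair. Each evaluation depends on at most one bit, and we regard that bit as revealed. Condition on the random numbers of the algorithm and on the revealed bits. The output is then fixed, and the other bits are still independent and fair.

By (15), the conditional covariance of $\Phi(K_\sigma)$ with each unrevealed sign $2\sigma_{ab}-1$ is at least $c_0\delta/2$. These signs are orthonormal and centered. By Bessel's inequality, the conditional variance of $\Phi(K_\sigma)$ is at least $(c_0\delta/2)^2$ times the number of unrevealed bits. That number has expectation at least $N$. So the mean square error, averaged over $\sigma$, is at least

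$$N(c_0\delta/2)^2\ge cN^{-1-r/d}.$$

If the algorithm is deterministic, run it with $\sigma=0$. At least $N$ bits remain unrevealed. Setting them all to $1$ leaves the output unchanged. By (15), it increases $\Phi$ by at least $Nc_0\delta\ge cN^{-r/(2d)}$. ∎

Both orders are attained. The randomized one is given by Theorem 1. The almost sure bound in that theorem uses only (S2) and the location of the samples. It therefore remains true when each draw is replaced by a fixed admissible outcome, and this gives a deterministic algorithm with squared error $O(N^{-r/d})$. On the class (K1), randomization thus improves the best squared error by a factor of exact order $N$. In particular, for $r\le d$, no deterministic QMC scheme has a better worst-case order than plain MC.

## 6 CONCLUSION

For bounded Hölder rates, Hölder observables and initial data of bounded support, the optimal mean square error for the coagulation equation with $N$ kernel evaluations has order $N^{-1-r/d}$. A stratified scheme with positive weights attains it, with time discretization included and at nearly linear cost after the initial sampling. The gain over plain MC shrinks as the number of components grows, and Theorem 2 shows that no method avoids this on the whole class. For the unbounded kernels of class (K2), the same order holds up to logarithms while the second moment stays bounded.

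The results concern orders of convergence. We have made no numerical experiments, and for $r>1$ the constants grow quickly with $r$ and $d$. The lower bound uses a continuous initial distribution. It does not rule out faster methods for monodisperse data, or for particular kernels such as those of low rank. It remains open whether the logarithms under (K2) can be removed, and what order can be reached at nearly linear cost for discontinuous observables.

## REFERENCES

Babovsky, H. 1999. "On a Monte Carlo scheme for Smoluchowski's coagulation equation". *Monte Carlo Methods and Applications* 5:1–18.

Baudelet, S., and R. Catellier. 2026. "Convergence rate of observables in the Marcus-Lushnikov process toward Smoluchowski with singular homogeneous kernels". arXiv:2611.18380.

Ben Rached, N., A.-L. Haji-Ali, R. Tempone, and L. Wilkosz. 2024. "Forward propagation of low discrepancy through McKean-Vlasov dynamics". arXiv:2409.09821.

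Deaconu, M., N. Fournier, and E. Tanré. 2003. "Rate of convergence of a stochastic particle system for the Smoluchowski coagulation equation". *Methodology and Computing in Applied Probability* 5:131–158.

Deville, J.-C., and Y. Tillé. 2004. "Efficient balanced sampling: the cube method". *Biometrika* 91:893–912.

Eibeck, A., and W. Wagner. 2001. "Stochastic particle approximations for Smoluchowski's coagulation equation". *Annals of Applied Probability* 11:1137–1165.

El Haddad, R., R. Fakhereddine, C. Lécot, A. Soucemarianadin, and M. Tembely. 2012. "Simulation of coalescence with stratified sampling". In *Proceedings of the 2012 Winter Simulation Conference*.

El Haddad, R., C. Lécot, and P. L'Ecuyer. 2023. "Simple stratified sampling for simulating multi-dimensional Markov chains". Les Cahiers du GERAD G-2023-68.

Haber, S. 1969. "Stochastic quadrature formulas". *Mathematics of Computation* 23:751–764.

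Heinrich, S., and P. Mathé. 1993. "The Monte Carlo complexity of Fredholm integral equations". *Mathematics of Computation* 60:257–278.

Kolokoltsov, V. N. 2010. "The central limit theorem for the Smoluchovski coagulation model". *Probability Theory and Related Fields* 146:87–153.

Lécot, C., and W. Wagner. 2004. "A quasi-Monte Carlo scheme for Smoluchowski's coagulation equation". *Mathematics of Computation* 73:1953–1966.

L'Ecuyer, P., C. Lécot, and B. Tuffin. 2008. "A randomized quasi-Monte Carlo simulation method for Markov chains". *Operations Research* 56:958–975.

Litterer, C., and T. Lyons. 2012. "High order recombination and an application to cubature on Wiener space". *Annals of Applied Probability* 22:1301–1327.

Mischler, S., and C. Mouhot. 2013. "Kac's program in kinetic theory". *Inventiones Mathematicae* 193:1–147.

Norris, J. R. 2000. "Cluster coagulation". *Communications in Mathematical Physics* 209:407–435.

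Novak, E. 1988. *Deterministic and Stochastic Error Bounds in Numerical Analysis*. Lecture Notes in Mathematics 1349. Berlin: Springer.

Pareschi, L., and G. Russo. 2001. "Time relaxed Monte Carlo methods for the Boltzmann equation". *SIAM Journal on Scientific Computing* 23:1253–1273.

Pareschi, L., and B. Wennberg. 2001. "A recursive Monte Carlo method for the Boltzmann equation in the Maxwellian case". *Monte Carlo Methods and Applications* 7:349–357.

Rhee, C.-H., and P. W. Glynn. 2015. "Unbiased estimation with square root convergence for SDE models". *Operations Research* 63:1026–1043.

Wild, E. 1951. "On Boltzmann's equation in the kinetic theory of gases". *Proceedings of the Cambridge Philosophical Society* 47:602–609.
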